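\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage[mathscr]{eucal}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bl}{{\bf l}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Discrimination errors of a generic quantum detector, up to constant factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A detector is used $n$ times to tell apart two hypotheses, which may be encoded in any pair of $n$-partite states. I.i.d.\ pairs are known to attain the optimal error exponents. We determine the order of the optimal error itself, for finite-dimensional detectors with finitely many positive definite POVM elements, and show that i.i.d.\ pairs attain it up to a factor independent of $n$. In Hoeffding's setting this holds for every such detector, at all but finitely many of the rates with a positive exponent. For the average error it holds under a nondegeneracy condition, which is met by an open set of detectors of full measure. The constant factor cannot be removed: for almost every detector with at least three outcomes, entangled inputs lower the average error below that of all separable inputs by a fraction that does not vanish as $n$ grows. For the same detectors, the pair that attains the Chernoff exponent is not orthogonal, which settles a question of Hirche, Hayashi, Bagan and Calsamiglia.
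\end{abstract}

\maketitle

Every experiment on a quantum system ends at a detector, whose noise limits what can be learned, however well the system is controlled beforehand. When the detector is fixed but can be used many times, one may hope to offset this noise by entangling the systems that are fed to it. How much can be gained in this way?

The basic test case is the discrimination of two hypotheses. For one use of the detector it was solved in Ref.~\cite{OCMB}. For $n$ uses, Hirche, Hayashi, Bagan and Calsamiglia~\cite{HHBC} found the optimal Chernoff, Hoeffding and Stein exponents and showed that i.i.d.\ inputs attain them. They simulate an entangled input by a feedback protocol and apply Hayashi's theorem on classical channels~\cite{H09}. Salek, Hayashi and Winter~\cite{SHW} extended the statement on classical feedback to channels with quantum outputs, for senders without quantum memory. These results concern exponents, so they leave room for an advantage of entanglement as large as $e^{o(n)}$. Errors are known up to constant factors when two i.i.d.\ hypotheses are fixed in advance, both classically~\cite{BR,CL} and, in Stein's setting, for quantum states~\cite{GW}. Those arguments rest on the independence of the copies, which is lost here.

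In this letter we replace $e^{o(n)}$ by a constant, under the conditions stated below, and show that generically it cannot be replaced by $1+o(1)$. The proof treats entangled inputs directly and does not pass through feedback protocols.

We first fix the setting. The detector is a POVM $\mathscr E=\{E_1,\dots,E_m\}$ on $\mathbb C^d$, with $d,m\ge2$. We call it \emph{noisy} if every $E_k$ is positive definite and not all of them are multiples of $\openone$. Alice prepares an arbitrary $n$-partite state, $\rho^n$ under hypothesis $H_0$ and $\sigma^n$ under $H_1$. Bob measures each system and obtains a string $\bk=(k_1,\dots,k_n)$, with probability $P^n(\bk)=\tr(\rho^n\bigotimes_tE_{k_t})$ or $Q^n(\bk)=\tr(\sigma^n\bigotimes_tE_{k_t})$. He accepts $H_0$ if $\bk$ lies in a set $a$, so his errors are $\alpha_n=P^n(\bar a)$ and $\beta_n=Q^n(a)$. Minimizing over the states and over $a$, define
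\[
p_n^*=\min\frac{\alpha_n+\beta_n}2,\qquad
\beta_n^*(r)=\min\{\beta_n:\alpha_n\le e^{-nr}\}.
\]
For single-copy states put $P_k=\tr(\rho E_k)$, $Q_k=\tr(\sigma E_k)$ and $\phi(s|\rho,\sigma)=\log\sum_kP_k^sQ_k^{1-s}$. The exponents of $p_n^*$ and $\beta_n^*(r)$ are~\cite{HHBC}
\begin{equation}\label{exponents}
\zeta_{\rm CB}=-\min_{(\rho,\sigma)}\min_{0\le s\le1}\phi(s|\rho,\sigma),\qquad
\zeta_{\rm HB}(r)=\max_{(\rho,\sigma)}\sup_{0\le s<1}\frac{-sr-\phi(s|\rho,\sigma)}{1-s}.
\end{equation}
For a noisy detector, $\zeta_{\rm HB}$ is finite, convex and nonincreasing on $r>0$. It is positive exactly when $r$ is below the Stein exponent $\zeta_{\rm SL}=\max_{(\rho,\sigma)}D(P\|Q)<\infty$. We write $\asymp$ between two sequences whose ratio lies between two positive constants for all large $n$. The constants may depend on $\mathscr E$ and $r$.

Our first result concerns Hoeffding's setting.

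\medskip
\emph{(I) Let $\mathscr E$ be noisy. At all but finitely many $r\in(0,\zeta_{\rm SL})$, namely wherever $\zeta_{\rm HB}$ is $C^2$ near $r$,
\begin{equation}\label{mainH}
\beta_n^*(r)\asymp n^{-(1+|\zeta_{\rm HB}'(r)|)/2}\,e^{-n\zeta_{\rm HB}(r)},
\end{equation}
and a fixed i.i.d.\ pair attains this order.}
\medskip

The average error corresponds to the single rate $r=\zeta_{\rm CB}$, and this rate may be exceptional. The reason is that each minimizer $(s,\rho,\sigma)$ of $\phi$ comes with a mirror image $(1-s,\sigma,\rho)$. We call a noisy detector \emph{regular} if the minimum of $\phi$ over $s$ and over pure states is attained only at one point $(s_*,\rho_*,\sigma_*)$, $s_*\le1/2$, and at its mirror image, and if the Hessian there is positive definite.

\medskip
\emph{(II) Let $\mathscr E$ be regular, or let it be noisy with $\zeta_{\rm HB}$ of class $C^2$ near $\zeta_{\rm CB}$. Then
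\begin{equation}\label{mainC}
p_n^*\asymp n^{-1/2}e^{-n\zeta_{\rm CB}},
\end{equation}
and a fixed i.i.d.\ pair attains this order. For all $d,m\ge2$, the regular detectors form an open set of full Lebesgue measure among POVMs.}
\medskip

Equations~(\ref{mainH}) and~(\ref{mainC}) are our main results, and both come from one estimate. Take two families of positive definite operators $\{E_k\}$ and $\{G_k\}$, which need not sum to $\openone$. Define $P$, $P^n$ with the first family, $Q$, $Q^n$ with the second, and $\phi$ as before. Suppose that for some $c_0>0$ and $s_0\in(0,1)$,
\begin{equation}\label{growth}
\phi(s|\rho,\sigma)\ge c_0(s-s_0)^2\qquad\text{for all }s\in[0,1]\text{ and all }\rho,\sigma .
\end{equation}
Lemma~\ref{weighted} in the appendix shows that then, for all $\rho^n,\sigma^n$ and all $|x|\le\sqrt n$,
\begin{equation}\label{key}
S_n(x):=\sum_\bk\min\{e^xP^n(\bk),Q^n(\bk)\}\ \ge\ c\,n^{-1/2}e^{s_0x}.
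\end{equation}
It also shows that if $\phi(s_0|\rho,\sigma)=0$, the pair $(\rho^{\otimes n},\sigma^{\otimes n})$ obeys the reverse inequality with another constant $C$. There may be any number of such pairs.

Let us derive~(I). The function $\zeta_{\rm HB}$ is definable in the real exponential field, which is o-minimal~\cite{Wilkie}, so it is $C^2$ outside a finite set~\cite{vdD}. Take $r\in(0,\zeta_{\rm SL})$ near which it is $C^2$, and put $\zeta=\zeta_{\rm HB}(r)$, $\kappa=-\zeta'_{\rm HB}(r)>0$ and $s_0=\kappa/(1+\kappa)$. For small $h$, Eq.~(\ref{exponents}) gives $\phi+s(r+h)+(1-s)\zeta_{\rm HB}(r+h)\ge0$, and Taylor's formula gives $\zeta_{\rm HB}(r+h)\le\zeta-\kappa h+Ch^2$. Hence
\[
\phi(s|\rho,\sigma)+sr+(1-s)\zeta\ \ge\ (1+\kappa)(s_0-s)h-Ch^2 .
\]
Choosing for $h$ a small fixed multiple of $s_0-s$ proves Eq.~(\ref{growth}) for the families $\{e^rE_k\}$ and $\{e^\zeta E_k\}$. The left side vanishes at a maximizer in the formula for $\zeta_{\rm HB}(r)$, which must therefore have $s=s_0$.

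For these families, $S_n(x)=\min_a(e^{x+nr}\alpha_n+e^{n\zeta}\beta_n)$. Choose $x$ with $e^{(1-s_0)x}=c/(2\sqrt n)$. Then Eq.~(\ref{key}) reads $S_n(x)\ge2e^x$, so $\alpha_n\le e^{-nr}$ forces $\beta_n\ge e^{x-n\zeta}$. Choose instead $e^{(1-s_0)x}=C/\sqrt n$. Then the i.i.d.\ pair has $S_n(x)\le e^x$, so its best test has $\alpha_n\le e^{-nr}$ and $\beta_n\le e^{x-n\zeta}$. Since $1/(1-s_0)=1+\kappa$, this proves~(I).

As $\zeta_{\rm HB}(\zeta_{\rm CB})=\zeta_{\rm CB}$, the choice $r=\zeta_{\rm CB}$, $x=0$ proves Eq.~(\ref{mainC}) in the $C^2$ case. For a regular detector with $s_*<1/2$, the two mirror minimizers violate Eq.~(\ref{growth}). Lemma~\ref{filter} removes one of them with a two-copy filter adapted to $\rho^n$. Lemma~\ref{generic} shows that regularity is generic, which completes~(II).

The idea behind Eq.~(\ref{key}) is as follows. We sample outcomes one at a time from tilted distributions. Whenever the conditional states of the next system are suboptimal, the error gains a factor. We give up part of this gain in order to subtract a small positive operator from the POVM element of that system. Restoring the subtracted operators later pays for changing about $\sqrt n$ randomly chosen outcomes, whatever the entanglement. These changes carry the string to the decision threshold. Perturbing a sequentially sampled process so as to compare nearby values of a log-likelihood is an idea used by Eldan and Lee~\cite{EL} for an anticoncentration problem in Gaussian space.

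Two questions remain. One is whether entanglement helps at all at this precision. The other was raised in Ref.~\cite{HHBC}, whose authors suggested on numerical grounds that $\zeta_{\rm CB}$ is always attained by an orthogonal pair. Let $p_n^{\rm sep}$ be the minimum average error over fully separable $\rho^n$ and $\sigma^n$. Lemmas~\ref{generic} and~\ref{gain} give the answers.

\medskip
\emph{(III) For $d\ge2$, $m\ge3$ and almost every detector,
\[
0<\liminf_{n\to\infty}\frac{p_n^*}{p_n^{\rm sep}}\le\limsup_{n\to\infty}\frac{p_n^*}{p_n^{\rm sep}}<1 .
\]
Moreover, the pair attaining $\zeta_{\rm CB}$ is unique up to exchange, and it is not orthogonal.}
\medskip

The gain is achieved by adding a small two-excitation component to $\rho_*^{\otimes n}$, as in weak spin squeezing~\cite{KU}. The condition $m\ge3$ is needed, since the elements of a two-outcome POVM commute. The failure of orthogonality parallels Fuchs's example for the capacity of a quantum channel~\cite{Fuchs}.

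To summarize, entangling the inputs of a generic detector with three or more outcomes lowers the average error by a constant factor and by no more. In Hoeffding's setting the gain is bounded for every noisy detector, apart from finitely many possible exceptional rates. We have not determined the optimal constants. Our results also do not cover those exceptional rates, the average error of detectors outside~(II), singular POVM elements, Stein's setting, or protocols with feedback.

\appendix
\section{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $x$ or the input states. In the first three sections, $\{E_k\}$ and $\{G_k\}$ are positive definite families satisfying Eq.~(\ref{growth}).

\section{Some single-copy estimates}

To a triple $(s,\rho,\sigma)$ we associate $\ell_k=\log(P_k/Q_k)$ and the probability distribution $\mu_k=Q_ke^{s\ell_k-\phi}$. There is a constant $b$ with $|\ell_k|\le b$ for all triples. The $s$-derivatives $\phi'$ and $\phi''$ are the mean and the variance of $\ell$ under $\mu$.

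\begin{lemma}\label{single}
There are $v,C>0$ such that every triple satisfies $\phi'^2\le C\phi$ and $\phi+\phi''\ge v$. Moreover, for every triple there is an operator $0\le R\le C\openone$ with
\begin{equation}\label{penalty}
\tr(\rho R)\le C\phi,\qquad \sum_k\big[\tr(\omega E_k)-P_k\big]^2\le\tr(\omega R)\quad\text{for all states }\omega,
\end{equation}
and an operator $\bar R$ with the same properties for $\sigma$, $G_k$ and $Q_k$.
\end{lemma}

\begin{proof}
If $\phi=\phi''=0$ at some triple, then $s=s_0$ and $\ell$ is constant. Thus $\phi$ is affine in $s$, zero at $s_0$ and positive at $0$ and $1$, which is impossible. Compactness gives $v$.

Put $\delta=\frac12\min\{s_0,1-s_0\}$. If $|s-s_0|\ge\delta$, then $\phi\ge c_0\delta^2$. The bound on $\phi'$ is then trivial, and a multiple of $\openone$ serves as $R$.

Otherwise $s\in[\delta,1-\delta]$. Taylor's formula at $s-u\phi'$, with $u=\min\{\delta/b,1/b^2\}$, gives $0\le\phi-u\phi'^2/2$. Next, $\tilde P\mapsto\sum_k\tilde P_k^sQ_k^{1-s}$ is strongly concave on the convex set of vectors $\tilde P_k=\tr(\omega E_k)$, uniformly in the triple. By Eq.~(\ref{growth}) it is at least $1$ there. So, for a constant $c_1>0$,
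\[
1\le e^\phi+\sum_kse^{(s-1)\ell_k}(\tilde P_k-P_k)-c_1\sum_k(\tilde P_k-P_k)^2 .
\]
Take $R=c_1^{-1}\big[(e^\phi-1)\openone+\sum_kse^{(s-1)\ell_k}(E_k-P_k\openone)\big]$. The last display is the second inequality of Eq.~(\ref{penalty}), and it implies $R\ge0$. Also $\tr(\rho R)=(e^\phi-1)/c_1\le C\phi$, as $\phi$ is bounded. The construction of $\bar R$ is the same.
\end{proof}

By the lemma we can fix $\gamma>0$ so small that, for all triples and all $k$,
\begin{equation}\label{gamma}
E_k-\gamma R\ge\tfrac12E_k,\qquad \tr[\rho(E_k-\gamma R)]\ge P_ke^{-\phi/4},
\end{equation}
and likewise for $G_k-\gamma\bar R$.

\section{Stability under changes of the outcomes}

Suppose that a triple is given for each site $t\le n$. We denote the associated objects by $P_t$, $Q_t$, $\ell_t$, $\mu_t$, $\phi_t$, $R_t$, $\bar R_t$. For any string $\bk$ we write $\hat P(\bk)=\prod_tP_t(k_t)$, and similarly $\hat Q$ and $\hat\mu$.

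\begin{lemma}\label{stable}
Fix a state $\rho^n$, two strings $\bk,\bl$ and an integer $1\le J\le n/2$. Visit the sites in a uniformly random order, and let $\bk_j$ be the string obtained from $\bk$ by replacing $k_t$ with $l_t$ at the first $j$ sites visited. With probability at least $7/8$, for all $0\le j\le J$,
\[
\frac{P^n(\bk_j)}{\hat P(\bk_j)}\ \ge\ \frac{e^{-CJ^2/n}}8\;\frac{\tr[\rho^n\bigotimes_t(E_{k_t}-\gamma R_t)]}{\hat P(\bk)} .
\]
The analogous statement holds for $Q^n$.
\end{lemma}

\begin{proof}
At stage $j$ put
\[
X_t=E_{(\bk_j)_t}-\gamma(1-j/J)R_t,\qquad Y_j=\frac{\hat P(\bk_j)}{\tr(\rho^n\bigotimes_tX_t)}.
\]
All the operators $X_t$ lie between $c\openone$ and $C\openone$, and $P^n(\bk_j)/\hat P(\bk_j)\ge1/Y_j$. Let $\omega_t$ be the state of site $t$ proportional to $\tr_{[n]\setminus t}(\rho^n\bigotimes_{i\ne t}X_i)$. Put $h_t=\tr(\omega_tR_t)$ and $N=\sum_th_t$. We pass to stage $j+1$ in two moves.

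First replace $X_i$ by $X_i'=E_{l_i}-\gamma(1-j/J)R_i$ at the next site $i$. This multiplies $Y_j$ by
\[
\frac{\tr(\omega_iX_i)/P_i(k_i)}{\tr(\omega_iX_i')/P_i(l_i)}\le1+C\sqrt{h_i}.
\]
Indeed, by Eq.~(\ref{penalty}) the numerator and the denominator are both $1+O(\sqrt{h_i})$, and the denominator is at least $c$. Since $cX_i\le X_i'\le CX_i$, the new conditional states satisfy $\omega'_t\ge c\,\omega_t$, with a smaller constant $c$.

Then add $\gamma R_t/J$ to every factor. All terms in the expansion of the tensor product are positive. Keeping those of order zero and one, we see that the trace is multiplied by at least $1+(c/J)\sum_t\tr(\omega_t'R_t)$, and hence by at least $1+cN/J$.

The site $i$ is uniform among at least $n/2$ sites, so the mean of $\sqrt{h_i}$ is at most $\sqrt{2N/n}$. Given the first $j$ sites, we obtain
\[
\Ex\,\frac{Y_{j+1}}{Y_j}\le\frac{1+C\sqrt{N/n}}{1+cN/J}\le1+\frac{C'J}n ,
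\]
because $C\sqrt{N/n}\le cN/J+C'J/n$ with $C'=C^2/4c$. Thus $Y_je^{-C'Jj/n}$ is a positive supermartingale. By the maximal inequality it stays below $8Y_0$ with probability at least $7/8$.
\end{proof}

\section{Bounds on the weighted error}

\begin{lemma}\label{weighted}
Equation~(\ref{key}) holds for all $n$, all states $\rho^n,\sigma^n$ and all $|x|\le\sqrt n$. If $\phi(s_0|\rho,\sigma)=0$, then $(\rho^{\otimes n},\sigma^{\otimes n})$ has $S_n(x)\le Cn^{-1/2}e^{s_0x}$ for all $x$.
\end{lemma}

\begin{proof}
The upper bound is the classical one~\cite{BR}. We have $S_n(x)=e^{s_0x}\,\Ex\min\{e^{(1-s_0)L},e^{-s_0L}\}$, where $L=x+\sum_t\ell_{k_t}$ and the $k_t$ are i.i.d.\ with law $\mu$. Since $\phi''\ge v$, the Berry--Esseen theorem gives each unit interval a probability $O(n^{-1/2})$. Summing over the intervals proves the bound.

For the lower bound we may assume that $n$ is large, since the operators are positive definite. We use a large constant $K$, fixed at the end. The constants $c$ and $C$ do not depend on $K$, whereas $c_K>0$ may.

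\emph{Step 1: a random string.} Define
\[
w(y)=\min_{0\le s\le1}\Big\{sy+\frac n{2K}(s-s_0)^2\Big\}.
\]
The derivative $w'(y)$ is the point of $[0,1]$ nearest to $s_0-Ky/n$, so it is $(K/n)$-Lipschitz.

Start from $x_0=x$. Given $k_1,\dots,k_{t-1}$, define the triple of site $t$ by
\[
s_t=w'(x_{t-1}),\quad
\rho_t\propto\tr_{[n]\setminus t}\Big[\rho^n\bigotimes_{i<t}(E_{k_i}-\gamma R_i)\Big],\quad
\sigma_t\propto\tr_{[n]\setminus t}\Big[\sigma^n\bigotimes_{i<t}(G_{k_i}-\gamma\bar R_i)\Big],
\]
with identities on the remaining sites. Draw $k_t$ from $\mu_t$ and set $x_t=x_{t-1}+\ell_t(k_t)$. Put $\Gamma=\sum_t\phi_t\ge0$ and $\Delta=\sum_t\phi_t'$. Lemma~\ref{single}, Eq.~(\ref{growth}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{drift}
|\Delta|+\sum_t|s_t-s_0|\le C\sqrt{n\Gamma}.
\end{equation}
Telescoping and Eq.~(\ref{gamma}) give
\begin{equation}\label{telescope}
P^n(\bk)\ge\tr\Big[\rho^n\bigotimes_t(E_{k_t}-\gamma R_t)\Big]=\prod_t\tr[\rho_t(E_{k_t}-\gamma R_t)]\ge e^{-\Gamma/4}\hat P(\bk),
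\end{equation}
and likewise for $Q^n$. From $w(x_t)\ge w(x_{t-1})+s_t\ell_t(k_t)-Kb^2/2n$ and $w(x)\ge s_0x-K/2$ we get
\begin{equation}\label{steer}
\sum_ts_t\ell_t(k_t)\le w(x_n)-s_0x+CK .
\end{equation}
From now on the triples are always those generated by $\bk$. For any string $\bk'$, put $L(\bk')=x+\sum_t\ell_t(k'_t)$. Then $L(\bk)=x_n$, and
\begin{equation}\label{identity}
\frac{\min\{e^x\hat P(\bk'),\hat Q(\bk')\}}{\hat\mu(\bk')}=\exp\Big(\Gamma-\sum_ts_t\ell_t(k_t')+\min\{L(\bk'),0\}\Big).
\end{equation}
We abbreviate $T(\bk')=\min\{e^xP^n(\bk'),Q^n(\bk')\}$.

\emph{Step 2: large $\Gamma$.} We have $S_n(x)=\Ex[T(\bk)/\hat\mu(\bk)]$ and $w(y)\le\min\{y,0\}+n/2K$. Equations~(\ref{telescope})--(\ref{identity}) therefore yield
\[
S_n(x)\ge c_Ke^{s_0x}\,\Ex\exp\Big(\frac{3\Gamma}4-\frac n{2K}\Big).
\]
If $\Gamma\ge n/K$ with probability at least $1/2$, we are done. Assume the contrary.

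The quantity $x_n-x-\Delta$ is a sum of martingale differences and has variance at most $b^2n$. By Chebyshev's inequality, the event
\[
\mathcal G=\{\Gamma<n/K,\ \ |x_n-x-\Delta|\le2b\sqrt n\}
\]
has probability at least $1/4$. For $K\ge2/v$ and $n\ge K$, Eq.~(\ref{drift}) and Lemma~\ref{single} show that on $\mathcal G$,
\begin{equation}\label{onG}
|x_n|\le Cn/\sqrt K,\qquad\sum_t\phi_t''\ge vn/2 .
\end{equation}

\emph{Step 3: reaching the threshold.} Fix a sign $\epsilon=\pm1$. Given $\bk$, draw the letters of $\bl$ independently from the probability distributions
\[
\mu_t(k)\Big[1+\epsilon\,\frac{\ell_t(k)-\phi_t'}{2b}\Big],
\]
under which $\ell_t$ has mean $\phi'_t+\epsilon\phi''_t/2b$. Define $\bk_0,\dots,\bk_n$ as in Lemma~\ref{stable}.

Condition on a string $\bk\in\mathcal G$ with $\epsilon x_n\le0$, and put $J=\lceil(16b/v)(|x_n|+\sqrt n)\rceil$. By Eq.~(\ref{onG}), $J\le n/2$ when $K$ and $n$ are large. For large $n$ we also have
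\[
\epsilon\,\Ex L(\bk_J)\ge-|x_n|+\frac Jn\Big(\frac{vn}{4b}-2b\sqrt n\Big)\ge\frac{vJ}{16b}.
\]
The variance of $L(\bk_J)$ is at most $5b^2J$: sampling without replacement contributes at most $4b^2J$, and the randomness of $\bl$ at most $b^2J^2/n$. Hence each of the following four events has probability at least $7/8$ for large $n$:
\begin{itemize}
\item $\epsilon L(\bk_J)\ge0$, by Chebyshev's inequality;
\item the sum of $|s_t-s_0|$ over the first $J$ sites visited is at most $CJ\sqrt{\Gamma/n}$, by Eq.~(\ref{drift}) and Markov's inequality;
\item the conclusion of Lemma~\ref{stable} for $P^n$;
\item the conclusion of Lemma~\ref{stable} for $Q^n$.
\end{itemize}
With probability at least $1/2$ all four occur. In that case $L(\bk_j)$ crosses zero in steps of size at most $2b$, so $|L(\bk_j)|\le b$ for some $j\le J$. For this $j$,
\[
\sum_ts_t\ell_t\big((\bk_j)_t\big)\le\sum_ts_t\ell_t(k_t)+s_0(b-x_n)+CJ\sqrt{\Gamma/n}.
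\]
The last term is at most $\Gamma/4+C^2J^2/n$. Combining Lemma~\ref{stable} with Eqs.~(\ref{telescope})--(\ref{identity}), we find
\begin{equation}\label{good}
\frac{T(\bk_j)}{\hat\mu(\bk_j)}\ge c_K\exp\Big(s_0x+\frac\Gamma2+s_0x_n-w(x_n)-\frac{CJ^2}n\Big).
\end{equation}

\emph{Step 4: counting the strings reached.} Remove the conditioning and fix $u\in[0,1)$. Form $\bk'$ by replacing each $k_t$ with $l_t$, independently with probability $u$. Thus $\bk'$ can be realized as $\bk_j$, with $j$ an independent binomial variable of parameters $(n,u)$.

The triple of site $t$ depends only on $k_1,\dots,k_{t-1}$. We may therefore also generate $k_t$, $l_t$ and $k'_t$ together, in the order $t=1,\dots,n$. Given the past, $k'_t$ then has the strictly positive law $\mu_t^u=\mu_t[1+\epsilon u(\ell_t-\phi_t')/2b]$. Successive conditioning gives $\Ex[1_{\{\bk'={\bf z}\}}/\prod_t\mu^u_t(z_t)]=1$ for every fixed string ${\bf z}$. Consequently
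\begin{equation}\label{sampling}
S_n(x)=\Ex\,\frac{T(\bk')}{\prod_t\mu_t^u(k'_t)} .
\end{equation}
When $|L(\bk')|\le b$, Eq.~(\ref{drift}) gives $|L(\bk')-x-\Delta|\le C\sqrt{n(1+\Gamma)}$, and so
\begin{equation}\label{density}
\prod_t\mu_t^u(k_t')\le\hat\mu(\bk')\,e^{u|L(\bk')-x-\Delta|/2b}\le\hat\mu(\bk')\,e^{(1+\Gamma)/4+Cnu^2}.
\end{equation}

Integrate Eq.~(\ref{sampling}) against $\sqrt n\,e^{-nu^2}du$, which has total mass less than $1$. Expand the expectation over the binomial variable, and keep only the term $j$ found in Step~3. Jensen's inequality for the beta distribution gives
\[
\int_0^1\binom nju^j(1-u)^{n-j}e^{-Cnu^2}du\ge\frac{e^{-C(j+2)^2/n}}{n+1}.
\]
Now use Eqs.~(\ref{good}) and~(\ref{density}), note that $J^2/n\le C(1+x_n^2/n)$, and add the results for the two signs $\epsilon$. We obtain
\[
2S_n(x)\ge c_K\,n^{-1/2}e^{s_0x}\;\Ex\Big[1_{\mathcal G}\exp\Big(s_0x_n-w(x_n)-\frac{C_1x_n^2}n\Big)\Big],
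\]
where $C_1$ does not depend on $K$.

Finally, choose $K\ge2C_1$ large enough for the preceding steps, and so large that $s=s_0-2C_1x_n/n$ lies in $[0,1]$ on $\mathcal G$. This is possible by Eq.~(\ref{onG}). Inserting this $s$ in the definition of $w$ gives $w(x_n)\le s_0x_n-C_1x_n^2/n$. The last expectation is therefore at least $1/4$.
\end{proof}

\section{Regular detectors}

We return to a single POVM $\mathscr E$ and write $\zeta=\zeta_{\rm CB}$. For a noisy detector $\zeta>0$, so every minimizer of $\phi$ has $0<s<1$ and $P\ne Q$.

\begin{lemma}\label{filter}
Every regular detector satisfies Eq.~(\ref{mainC}), and $(\rho_*^{\otimes n},\sigma_*^{\otimes n})$ attains that order.
\end{lemma}

\begin{proof}
The upper bound is the Berry--Esseen estimate of Lemma~\ref{weighted}, which uses only that $\phi''>0$ at the minimizer.

For the lower bound, note that $e^{\phi}$ is concave in $(\rho,\sigma)$. A lower bound on $e^\phi$ that is affine in the states therefore extends from pure to mixed states. If $s_*=1/2$, regularity and compactness give in this way $\phi+\zeta\ge c(s-1/2)^2$ for all states. Lemma~\ref{weighted}, with both families equal to $\{e^\zeta E_k\}$, finishes this case.

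Let $s_*<1/2$. Put $A=\openone-\rho_*$ and $B=\openone-\sigma_*$. The same reasoning gives, for all states,
\begin{equation}\label{rigid}
\phi(s|\rho,\sigma)+\zeta\ge c\big[(s-s_*)^2+\tr(\rho A)+\tr(\sigma B)\big],\qquad 0\le s\le\tfrac12 .
\end{equation}
Set $I_A=[0,\frac12]$, $s_A=s_*$, $I_B=[\frac12,1]$ and $s_B=1-s_*$. Let $\phi_2(s|\omega,\omega')$ be the function $\phi$ of the two-copy family $\{e^{2\zeta}E_k\otimes E_l\}$. Condition on the outcome at either site and use $\phi+\zeta\ge0$ at the other. This shows that $\phi_2$ is at least the value of $\phi+\zeta$ on the marginals at the first site chosen. Averaging over the two choices, Eq.~(\ref{rigid}) and its mirror image give
\begin{equation}\label{two}
\phi_2(s|\omega,\omega')\ge c_2\big\{(s-s_X)^2+\tr[\omega(X\otimes\openone+\openone\otimes X)]\big\},\qquad s\in I_X,\quad X\in\{A,B\},
\end{equation}
with $c_2>0$.

Since $p_n^*$ is nonincreasing, we may take $n$ even. Since $\rho_*\ne\sigma_*$, there is $\theta\in(0,1/8]$ with $A+B\ge8\theta\openone$. Let $\bar\rho$ be the average one-site marginal of $\rho^n$ over the second half of the sites. Order $A,B$ as $X,Y$ so that $\tr(\bar\rho Y)\ge4\theta$. Define the filter
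\[
F=\openone+\eta\,X\otimes(Y-\theta\openone)>0,\qquad\eta=\min\{\theta,c_2\}.
\]

We claim that the first half of the sites can be paired with the second half so that
\begin{equation}\label{weight}
\tr(\rho^nF^{\otimes n/2})\ge2\theta .
\end{equation}
To see this, measure the projector $X$ on each site of the first half and $Y$ on each site of the second, with results $\xi_i,y_j\in\{0,1\}$. For a pairing $\pi$, the trace is the expectation of $\prod_i[1+\eta\xi_i(y_{\pi(i)}-\theta)]$. The average $\bar y$ of the $y_j$ has mean at least $4\theta$, so $\bar y\ge2\theta$ with probability at least $2\theta$. On this event, average over a uniformly random $\pi$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the logarithm of the product has mean at least $\sum_i\xi_i[\eta(\bar y-\theta)-\eta^2]\ge0$. By Jensen's inequality the product has mean at least $1$. Hence some pairing satisfies Eq.~(\ref{weight}).

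Consider now the two-copy families
\[
\{e^{2\zeta}F^{-1/2}(E_k\otimes E_l)F^{-1/2}\},\qquad\{e^{2\zeta}E_k\otimes E_l\}.
\]
Write the first input state as $F^{1/2}\omega F^{1/2}/\tr(\omega F)$. The function $\phi$ of these families is then $\phi_2(s|\omega,\omega')-s\log\tr(\omega F)$. We have
\[
F-\openone\le\eta\,X\otimes\openone,\qquad
F-\openone\le\eta(Y\otimes\openone+\openone\otimes Y)-8\eta\theta^2\openone,
\]
the second because $X\ge8\theta\openone-Y$. By Eq.~(\ref{two}) and $\log z\le z-1$, the new function is at least $c_2(s-s_X)^2$ on $I_X$. On $I_Y$ it is at least $c_2(s-s_Y)^2+8s\eta\theta^2$, which is bounded away from zero. So Eq.~(\ref{growth}) holds with $s_0=s_X$.

Apply Lemma~\ref{weighted} to the $n/2$ pairs, with $x=0$. As inputs take the normalization of $(F^{1/2})^{\otimes n/2}\rho^n(F^{1/2})^{\otimes n/2}$ and the state $\sigma^n$. Together with Eq.~(\ref{weight}), this gives $e^{n\zeta}\sum_\bk\min\{P^n(\bk),Q^n(\bk)\}\ge2\theta c\,n^{-1/2}$. Only two filters occur, so the constant does not depend on $\rho^n$.
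\end{proof}

\section{Generic detectors and non-orthogonal pairs}

For a regular detector write $\rho_*=|\psi\rangle\langle\psi|$ and $\sigma_*=|\bar\psi\rangle\langle\bar\psi|$. With $\ell_k$ the log-likelihood ratios of this pair, put $M=\sum_k\ell_ke^{(s_*-1)\ell_k}E_k$.

\begin{lemma}\label{generic}
For $d,m\ge2$, the regular detectors form an open set of full measure. For $m\ge3$, almost every regular detector also has the following properties: (a) $s_*\ne1/2$; (b) $\ell_1-\ell_2$ and $\ell_1-\ell_3$ are linearly independent over $\mathbb Q$; (c) $\langle\psi|\bar\psi\rangle\ne0$; (d) $M|\psi\rangle\ne0$.
\end{lemma}

By Eq.~(\ref{rigid}), property~(a) makes the optimal pair unique up to exchange, even among mixed states.

\medskip
\begin{proof}
We work with arbitrary tuples $E=(E_k)$ of positive definite operators. Put $\Sigma=\sum_kE_k$ and $P_k=\tr(\rho E_k)/\tr(\rho\Sigma)$, and define $Q_k$ similarly. Up to the change of variables $|\psi\rangle\mapsto\Sigma^{1/2}|\psi\rangle$, this describes the POVM $\{\Sigma^{-1/2}E_k\Sigma^{-1/2}\}$. Tuples correspond diffeomorphically to pairs consisting of that POVM and $\Sigma$. By Fubini's theorem it suffices to treat almost every tuple. POVMs that are not noisy form a null set, which we discard.

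\emph{Regularity.} For $y=(s,\rho,\sigma)$ with pure states, let $Z(E,y)=\sum_kP_k^sQ_k^{1-s}$ and $z(E)=\min_yZ(E,y)$. The function $z$ is locally semiconcave. By Alexandrov's theorem~\cite{EG}, it has a second-order Taylor expansion at almost every $E$. Fix such a point, and change basis so that $\Sigma=\openone$ there. For small $h$ and all $y$,
\[
z(E)+\langle\nabla z,h\rangle-C|h|^2\le z(E+h)\le Z(E,y)+\langle\nabla_EZ(E,y),h\rangle+C|h|^2 .
\]
Taking for $h$ a small fixed multiple of $\nabla z-\nabla_EZ(E,y)$ gives
\begin{equation}\label{alex}
Z(E,y)-z(E)\ge c\,|\nabla_EZ(E,y)-\nabla z|^2 .
\end{equation}
The components of the gradient are
\[
\frac{\partial Z}{\partial E_k}=f_k\rho+g_k\sigma,\qquad f_k=s\big(e^{(s-1)\ell_k}-Z\big),\quad g_k=(1-s)\big(e^{s\ell_k}-Z\big).
\]
At a minimizer we have $f\ne0$, because $P\ne Q$. Also, by Jensen's inequality,
\begin{equation}\label{fg}
\sum_kP_kf_k=0,\qquad\sum_kP_kg_k\ge(1-s)(1-Z)>0 .
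\end{equation}
So $f$ and $g$ are linearly independent, and the components of the gradient span the real plane generated by $\rho$ and $\sigma$. This plane contains no other pure state. By Eq.~(\ref{alex}) all minimizers have the same gradient, and hence the same unordered pair of states. Strict convexity in $s$ then gives uniqueness up to the mirror image.

Let $(\dot s,\dot\rho,\dot\sigma)$ be a null vector of the Hessian. By Eq.~(\ref{alex}), the derivative of $\nabla_EZ$ along it vanishes. Thus every $f_k\dot\rho+g_k\dot\sigma$ lies in the same plane, and so do $\dot\rho$ and $\dot\sigma$. Tangent vectors to the pure states satisfy $\tr\,\dot\rho=\tr(\rho\dot\rho)=0$, which now forces $\dot\rho=0$. Likewise $\dot\sigma=0$, and then $\partial_s^2Z>0$ gives $\dot s=0$. Hence $E$ is regular.

By compactness and the implicit function theorem, regularity is an open condition, and each of the two minimizers is locally a real-analytic function of $E$.

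\emph{The four properties.} Follow either minimizer near a regular tuple. Each property asserts that one or countably many real-analytic functions of $E$ do not vanish. It therefore suffices to find tuples with all four properties arbitrarily close to the given one.

Normalize $\psi$ and $\bar\psi$ with respect to $\Sigma$, and complete them to a basis by vectors $e_j$. Use the matrix elements of the $E_k$ between these vectors as coordinates. They include $P_k$, $Q_k$ and $o_k=\langle\psi|E_k|\bar\psi\rangle$. The point $y$ is critical exactly when $\partial_sZ=0$ and
\begin{equation}\label{critical}
\sum_kf_kE_k|\psi\rangle=0,\qquad\sum_kg_kE_k|\bar\psi\rangle=0 .
\end{equation}
In coordinates, Eq.~(\ref{critical}) says that $o$ is orthogonal to $f$ and $g$, that each vector $(\langle e_j|E_k|\psi\rangle)_k$ is orthogonal to $f$, and that each vector $(\langle e_j|E_k|\bar\psi\rangle)_k$ is orthogonal to $g$.

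First move the distributions $P$ and $Q$ slightly so that (b) holds and $\sum_k\sqrt{P_kQ_k}\,\ell_k\ne0$. This is possible because the analytic functions involved are not identically zero. The new solution $s$ of $\partial_sZ=0$ then differs from $1/2$. Project the off-diagonal vectors so as to restore Eq.~(\ref{critical}). The change in $E$ is small, so the resulting critical point is the minimizer we are following.

Next move $o$ slightly within the orthogonal complement of $f$ and $g$, which preserves criticality. Property~(c) means $\sum_ko_k\ne0$, and (d) follows from $\sum_k\ell_ke^{(s-1)\ell_k}o_k\ne0$. Both can be arranged, provided that neither $(1,\dots,1)$ nor $(\ell_ke^{(s-1)\ell_k})_k$ is a combination of $f$ and $g$.

If the first vector were such a combination, a nontrivial combination of $1$, $e^{(s-1)\ell}$ and $e^{s\ell}$ would vanish at the three distinct points $\ell_1,\ell_2,\ell_3$. Rolle's theorem excludes this. If the second were, then $\partial_sZ=0$ and Eq.~(\ref{fg}) would make the coefficient of $g$ zero. For some real $\lambda$, the function $\ell-\lambda+\lambda Ze^{(1-s)\ell}$ would then have three zeros. But it is strictly convex, strictly concave or equal to $\ell$.
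\end{proof}

\section{The advantage of entangled inputs}

We use a standard form of the local limit theorem (cf.~\cite{Breiman}). Let $\nu_n$ be finite positive measures on $\mathbb R$ with Fourier transforms $\hat\nu_n$. Suppose that $\hat\nu_n(u/\sqrt n)\to q(u)$ pointwise. Suppose also that on each bounded interval, $|\hat\nu_n(u)|\le Ce^{-cnu^2}$ for large $n$, with constants depending on the interval. Then
\begin{equation}\label{llt}
\sqrt n\int h\,d\nu_n\to\frac1{2\pi}\int q(u)\,du\int h(y)\,dy
\end{equation}
for every piecewise continuous $h$ with $|h(y)|\le C/(1+y^2)$.

Indeed, for continuous integrable $h$ with compactly supported Fourier transform, this is Fourier inversion and dominated convergence. Apply that case to $h_0(y)e^{iuy}$, where $h_0(y)=\sin^2y/y^2+\cos^2y/(y-\pi/2)^2\ge c/(1+y^2)$. By L\'evy's continuity theorem the measures $\sqrt n\,h_0\nu_n$ converge weakly. Integrating $h/h_0$ against them gives Eq.~(\ref{llt}).

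\begin{lemma}\label{gain}
Let $\mathscr E$ be regular, with properties (a), (b) and (d). Put $V=\phi''(s_*|\rho_*,\sigma_*)$ and $\Lambda_n=e^{-n\zeta}/\sqrt{2\pi Vn}$. Then
\[
\limsup_{n\to\infty}\frac{2p_n^*}{\Lambda_n}<\frac1{s_*}+\frac1{1-s_*}=\lim_{n\to\infty}\frac{2p_n^{\rm sep}}{\Lambda_n}.
\]
\end{lemma}

\begin{proof}
\emph{Separable inputs.} The error of the best test is concave in the input states, so $p_n^{\rm sep}$ is attained by products $\bigotimes_t\rho_t$ and $\bigotimes_t\sigma_t$. The convex function $\sum_t[\phi(s|\rho_t,\sigma_t)+\zeta]$ takes equal values at $0$ and $1$. It therefore has an interior minimizer $s_n$, with value $\Gamma\ge0$. Exchanging the hypotheses if necessary, assume $s_n\le1/2$.

Under the product of the tilted distributions at $s_n$, the log-likelihood ratio $L$ has mean zero, and
\[
2p_n^{\rm sep}=e^{\Gamma-n\zeta}\,\Ex\min\{e^{(1-s_n)L},e^{-s_nL}\}.
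\]
The expectation is at least $e^{-C\sqrt n}$ by Chebyshev's inequality, while $2p_n^{\rm sep}\le e^{-n\zeta}$. Thus $\Gamma=O(\sqrt n)$. By Eq.~(\ref{rigid}), $s_n\to s_*$, and all but $o(n)$ of the pairs $(\rho_t,\sigma_t)$ are within $o(1)$ of $(\rho_*,\sigma_*)$.

By~(b), the characteristic function of $\ell$ at the optimum has modulus less than $1$ for $u\ne0$. On a bounded interval its modulus is thus at most $e^{-cu^2}$, and the same is true for all nearby triples. With the central limit theorem, this shows that Eq.~(\ref{llt}) applies to the law of $L$, with $q(u)=e^{-Vu^2/2}$. Apply it to $h(y)=e^{-\delta|y|}\min\{e^{(1-s_*)y},e^{-s_*y}\}$ and let $\delta\to0$. Since $\Gamma\ge0$, we get $\liminf2p_n^{\rm sep}/\Lambda_n\ge1/s_*+1/(1-s_*)$.

\emph{Entangled inputs.} As $\phi'=0$ at the optimum, the unit vector $|\chi\rangle=M|\psi\rangle/\|M\psi\|$ is orthogonal to $|\psi\rangle$. Let $|\Xi\rangle$ be the normalized sum of the $\binom n2$ product vectors with $\chi$ at two sites and $\psi$ at all others. For a fixed $\lambda\ge0$, Alice prepares $\sigma_*^{\otimes n}$ under $H_1$, and under $H_0$ she prepares
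\[
|\Psi\rangle=\frac{|\psi\rangle^{\otimes n}+\lambda|\Xi\rangle}{\sqrt{1+\lambda^2}} .
\]
Bob accepts $H_0$ when $L(\bk)=\sum_t\ell_{k_t}>0$. Equation~(\ref{llt}) gives $\beta_n/\Lambda_n\to1/s_*$.

Let $\nu_n$ be the measure to which each string contributes the mass $e^{n\zeta+(s_*-1)L(\bk)}P^n(\bk)$ at the point $L(\bk)$. Then
\[
\alpha_n=e^{-n\zeta}\int_{y\le0}e^{(1-s_*)y}d\nu_n(y),\qquad
\hat\nu_n(u)=\langle\Psi|W(u)^{\otimes n}|\Psi\rangle,\qquad
W(u)=e^\zeta\sum_ke^{(s_*-1+iu)\ell_k}E_k .
\]
Label $\psi$ and $\chi$ by $0$ and $1$. The entry $W_{00}$ is the characteristic function of $\ell$ at the optimum. Equation~(\ref{critical}) gives $W(0)|\psi\rangle=|\psi\rangle$. So both $W_{01}$ and $W_{10}$ equal $i\tau u+O(u^2)$, where $\tau=e^\zeta\|M\psi\|>0$. Expanding,
\begin{align*}
(1+\lambda^2)\hat\nu_n={}&W_{00}^n+\lambda\binom n2^{1/2}W_{00}^{n-2}\big(W_{01}^2+W_{10}^2\big)\\
&+\lambda^2\sum_{j=0}^2\binom2j\binom{n-2}jW_{00}^{n-2-j}(W_{01}W_{10})^jW_{11}^{2-j}.
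\end{align*}
On bounded intervals this is at most $C(1+n^2u^4)e^{-cnu^2}$ in modulus. Hence Eq.~(\ref{llt}) applies, with
\[
q(u)=\frac{e^{-Vu^2/2}}{1+\lambda^2}\Big[1-\sqrt2\,\lambda\tau^2u^2+\lambda^2q_0(u)\Big],
\]
where the polynomial $q_0$ does not depend on $\lambda$. It follows that
\[
\lim_{n\to\infty}\frac{\alpha_n}{\Lambda_n}=\frac1{1-s_*}\Big[1-\frac{\sqrt2\,\tau^2}V\lambda+O(\lambda^2)\Big].
\]
The choice $\lambda=0$ attains the lower bound for separable inputs, and a small $\lambda>0$ is strictly better.
\end{proof}

Together with Lemmas~\ref{filter} and~\ref{generic}, this proves~(III).

\end{document}
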